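\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\VCR}{V_h^{CR}}
\newcommand{\tn}[1]{|\kern-1pt|\kern-1pt|#1|\kern-1pt|\kern-1pt|}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[A uniform $V$-cycle for CR discretization with jumps]
{A uniformly convergent multigrid $V$-cycle for Crouzeix-Raviart discretization with arbitrary coefficient jumps across the coarsest mesh}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct a multigrid $V$-cycle for the piecewise linear Crouzeix-Raviart discretization of a scalar diffusion problem in two and three dimensions. The meshes are shape regular and uniformly refined, and the coefficient is an arbitrary positive constant on each element of the coarsest mesh. The cycle uses one pointwise Gauss-Seidel sweep before and after the coarse correction, and sparse matrices on all levels. Its coarse spaces enlarge the conforming ones along the vertices (2D) or edges (3D) of the coarsest mesh, where the prolongation involves the square root of a small weighted graph Laplacian. We prove that the convergence rate is bounded away from one independently of the coefficient, the mesh size and the number of subdomains. No quasi-monotonicity is assumed and no eigenvalue is discarded. We also show that conforming coarse spaces cannot give such a bound, and that in two dimensions the square root cannot be replaced by a fixed averaging rule whose weights are rational in the coefficient.
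\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper is concerned with multigrid methods for the piecewise linear Crouzeix-Raviart (CR) discretization of
\begin{equation}\label{eqn:model}
-\nabla\cdot(\kappa\nabla u)=f \mbox{ in }\Omega,\qquad u=0\mbox{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\mathbb{R}^d$, $d=2,3$, is a bounded polygonal or polyhedral domain. The coefficient $\kappa$ is a positive constant on each element of an initial triangulation $\cT_0$, and the computational mesh comes from $L$ uniform refinements of $\cT_0$. Nothing is assumed about the size or the arrangement of these constants. Solvers for the CR system also serve for mixed methods \cite{AB} and for interior penalty discontinuous Galerkin methods \cite{AHZZ}.

For conforming elements, the effect of the jumps on multilevel methods has a long history. Uniform bounds hold for quasi-monotone coefficients \cite{DSW}, but they fail for the standard hierarchy in general \cite{Oswald99}. Xu and Zhu \cite{XZhu} showed that logarithmic bounds survive once a fixed number of eigenvalues is discarded. Scheichl, Vassilevski and Zikatanov \cite{SVZ} obtained robustness by requiring the coarse grids to be sufficiently fine near cross points.

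For CR elements, Sarkis \cite{Sarkis} introduced face-based coarse spaces, which give Schwarz methods that are robust in $\kappa$ up to logarithms of the mesh size. Such logarithms are also present in the bounds for the additive method of \cite{AHZZ} and for the recent two-dimensional substructuring method of \cite{LMWX}. Robust preconditioners of optimal order are known within the algebraic multilevel iteration framework \cite{BMN,KMS}. They rely on polynomial acceleration, with repeated visits to the coarser levels. For the $V$-cycle, the closest result is that of Zhu \cite[Theorems 3.6 and 3.7]{Zhu}. With Gauss-Seidel smoothing and conforming coarse spaces, the preconditioned operator $BA$ satisfies
\begin{equation}\label{eqn:zhu}
\cK(BA)\le 1+C\mathcal{J}(\kappa)L^2,\qquad \cK_{m_0}(BA)\le CL^2 .
\end{equation}
Here $\cK$ is the condition number and $\mathcal{J}(\kappa)=\max\kappa/\min\kappa$. The effective condition number $\cK_{m_0}$ ignores the $m_0$ smallest eigenvalues, one for each floating subdomain.

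In this article we keep the cycle and the smoother of \cite{Zhu}, and enlarge the coarse spaces slightly. A node lying on a vertex ($d=2$) or an edge ($d=3$) of $\cT_0$ receives one unknown for each adjacent interior face of $\cT_0$. During prolongation these unknowns are mixed by the matrix $I-\frac12\mathcal{L}^{1/2}$, where $\mathcal{L}$ is a graph Laplacian of bounded size built from the surrounding values of $\kappa$. For this $V$-cycle we prove in Theorem~\ref{thm:main} that
\begin{equation}\label{eqn:new}
\cK(BA)\le C_0,\qquad \|I-BA\|_A\le 1-1/C_0,
\end{equation}
where $C_0$ depends only on the shape regularity and quasi-uniformity of the meshes. Thus the factor $\mathcal{J}(\kappa)$, the factor $L^2$ and the exceptional eigenvalues in \eqref{eqn:zhu} all disappear. Every relaxation changes a single unknown, and the only linear system that is solved is the coarsest one, whose size does not depend on $L$. To our knowledge, a bound of the form \eqref{eqn:new} for arbitrary jumps was not known for any $V$-cycle with these two properties.

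Both changes to the coarse spaces are needed. The bound \eqref{eqn:new} is false for conforming coarse spaces, even if the conforming problem is solved exactly (Proposition~\ref{prop:conf}). For $d=2$ it is also false if the new unknowns are mixed by a level-independent averaging rule with weights that are constant or rational in $\kappa$ (Theorem~\ref{thm:sqrt}).

Several ingredients are borrowed. Coefficient-dependent prolongations go back to \cite{ABDP}, and coarse unknowns attached to faces are used in \cite{Sarkis}. The square root is suggested by the singular solutions at intersecting interfaces described by Kellogg \cite{Kellogg}. As in \cite{Zhu}, the analysis starts from the identity of Xu and Zikatanov \cite{XZ}. The new points are the prolongation itself and the estimate of its iterates in Lemma~\ref{lm:damp}. That estimate lets us work with the classical multilevel theory on one coarse element at a time, where the coefficient is constant.

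Section~\ref{sec:prelim} introduces the finite element spaces, the coarse spaces and an interpolation operator. Section~\ref{sec:mg} states the algorithm, describes its cost and proves \eqref{eqn:new}. Section~\ref{sec:lower} contains the two negative results. The paper is theoretical, and we do not compute the value of $C_0$.

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on the shape regularity and quasi-uniformity constants of the meshes. We write $x\simeq y$ if $x\lesssim y\lesssim x$.

\section{Preliminaries}
\label{sec:prelim}

We first collect some standard estimates on a single coarse element. We then define the coarse spaces, study the prolongations, and construct the approximations used in the convergence proof.

\subsection*{Finite Element Spaces}
Let $\cT_0$ be a conforming triangulation of $\Omega$ into closed simplices, with $\kappa=\kappa_K>0$ on $K\in\cT_0$. Let $\cT_l$ be the uniform refinement of $\cT_{l-1}$. Its nodes are the nodes and edge midpoints of $\cT_{l-1}$, and every triangle is divided into four similar ones. We assume that the family is shape regular (see \cite{Bey} for $d=3$) and that the elements of $\cT_l$ have diameter $\simeq h_l:=2^{-l}h_0$. We fix $L\ge2$ and put $h=h_{L+1}=h_L$ and $\cT_h=\cT_{L+1}=\cT_L$.

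A \emph{face} is a subsimplex of dimension $d-1$. A \emph{ridge} is a subsimplex of $\cT_0$ of dimension $d-2$. The letters $K$, $F$ and $E$ always denote elements, faces and ridges of $\cT_0$. Any two faces of $K$ meet in a ridge, and each ridge of $K$ lies in exactly two faces of $K$. In sums over pairs $E\subset K$, these two faces are called $F$ and $F'$. By shape regularity, the number of elements and faces that contain a given point is bounded.

The space $\VCR$ consists of the piecewise linear functions on $\cT_h$ that are continuous at the barycenter $m_e$ of each interior face $e$ and vanish at the barycenters of boundary faces. The values $v(m_e)$ are its degrees of freedom. With the elementwise gradient $\nabla_h$, the discrete problem is to find $u\in\VCR$ such that
\[
a_h(u,v):=\sum_K\kappa_K(\nabla_hu,\nabla_hv)_K=(f,v)\qquad\forall v\in\VCR .
\]
We write $\|v\|_A^2=a_h(v,v)$. On a set $G$, $\|\cdot\|_G$ is the unweighted $L^2$ norm and $|v|_{h,G}=\|\nabla_hv\|_G$. Integration over a point means evaluation. The mean of $v$ over a face $e$ of any $\cT_l$ is denoted by $\bar v_e$. It is the same from both sides of $e$.

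For a simplex $G$ of $\cT_0$ and $l\le L$, let $S_l(G)$ be the space of continuous piecewise linear functions on $\cT_l|_G$. Let $S_{L+1}(K)\supset S_L(K)$ be the CR space on $\cT_h|_K$. No boundary conditions are imposed in these spaces. We use freely the equivalence
\[
\|g\|_G^2\simeq h_l^{\dim G}\sum_{x}g(x)^2,\qquad g\in S_l(G),
\]
where $x$ runs over the nodes in $G$ (the face barycenters if $l=L+1$), and the inverse and trace inequalities that follow from it.

\begin{lemma}\label{lm:local}
The following hold on every $K\in\cT_0$.
\begin{enumerate}
\item[(i)] If $v\in S_{L+1}(K)$ and $e,e'$ are faces of an element $T\subset K$ of $\cT_l$, then
\begin{equation}\label{eqn:means}
h_l^{d-2}|\bar v_e-\bar v_{e'}|^2\lesssim|v|_{h,T}^2 .
\end{equation}
\item[(ii)] If $q\in S_j(K)$, $g\in S_k(K)$ and $0\le j\le k\le L+1$, then
\begin{equation}\label{eqn:scs}
|(\nabla_hq,\nabla_hg)_K|\lesssim2^{-(k-j)/2}\,|q|_{h,K}\,h_k^{-1}\|g\|_K .
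\end{equation}
\item[(iii)] Every $v\in S_{L+1}(K)$ can be written as $v=\sum_{l=0}^{L+1}g_l$ with $g_l\in S_l(K)$ and
\begin{equation}\label{eqn:split}
|g_0|_{h,K}^2+\sum_{l=1}^{L+1}h_l^{-2}\|g_l\|_K^2\lesssim|v|_{h,K}^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The jumps of a CR function $v$ have zero mean on each face of $\cT_h$. Hence $\int_T\nabla_hv=\int_{\partial T}v\,n$ for every $T\in\cT_l$. The linear function with the same face means as $v$ on $T$ therefore has gradient $|T|^{-1}\int_T\nabla_hv$, which gives (i). For $T\in\cT_j$ the same formula gives
\[
|(\nabla q,\nabla_hg)_T|=\Big|\int_{\partial T}(\nabla q\cdot n)\,g\Big|\lesssim h_j^{-1/2}|q|_{h,T}\;h_k^{-1/2}\|g\|_T ,
\]
and (ii) follows by summation.

For (iii), define $g\in S_L(K)$ by averaging at each node the values of $v$ from the adjacent elements in $K$. These elements are connected through faces, so (i) with $l=L$ yields $h^{-1}\|v-g\|_K+|g|_{h,K}\lesssim|v|_{h,K}$. Put $g_{L+1}=v-g$. Let $Q_l$ be the $L^2(K)$ projection onto $S_l(K)$. The classical multilevel norm equivalence \cite{BY,Oswald94} states that
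\[
h_0^{-2}\|Q_0g\|_K^2+\sum_{l=1}^Lh_l^{-2}\|(Q_l-Q_{l-1})g\|_K^2\lesssim|g|_{h,K}^2+h_0^{-2}\|g\|_K^2 .
\]
The constant is uniform in $K$, by an affine map to the reference simplex. Apply this to $g$ minus its mean value, use the Poincar\'e inequality, and take $g_0=Q_0g$ and $g_l=(Q_l-Q_{l-1})g$.
\end{proof}

\subsection*{Coarse Spaces}
A coarse function is described by one function on each element and one on each face of $\cT_0$. The functions on different faces need not agree on the ridges.

\begin{definition}
For $0\le l\le L$, let $X_l$ be the space of families $u=(u_K,u_F)_{K,F}$ with $u_K\in S_l(K)$ and $u_F\in S_l(F)$ such that
\begin{enumerate}
\item $u_F=0$ if $F\subset\partial\Omega$;
\item at each node $x\in\partial K$ of $\cT_l$, $u_K(x)$ is the arithmetic mean of the values $u_F(x)$ over the faces $F$ of $K$ that contain $x$.
\end{enumerate}
The degrees of freedom of $X_l$ are the values $u_K(x)$ at the nodes interior to $K$, and the values $u_F(x)$ at all nodes of the faces $F\not\subset\partial\Omega$.
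\end{definition}

For a face $F=K\cap K'$, put $\kappa_F=\kappa_K+\kappa_{K'}$. Given a ridge $E$, we consider vectors $\xi=(\xi_F)$ indexed by the faces $F\supset E$ with $F\not\subset\partial\Omega$, and we set $\xi_F=0$ for boundary faces. We use the inner product $\langle\xi,\zeta\rangle_E=\sum_F\kappa_F\xi_F\zeta_F$ and its norm $|\cdot|_E$. Let $\Pi_E$ be the matrix whose $(F,F')$ entry is $\kappa_K/\kappa_F$ if $F\ne F'$ are faces of the same element $K$, and zero otherwise. It is self-adjoint in $\langle\cdot,\cdot\rangle_E$, and
\[
\langle(I-\Pi_E)\xi,\xi\rangle_E=\sum_{K\supset E}\kappa_K(\xi_F-\xi_{F'})^2\le2|\xi|_E^2 .
\]
So the spectrum of $I-\Pi_E$ lies in $[0,2]$, and we may define
\begin{equation}\label{eqn:G}
\Theta_E=\tfrac12(I-\Pi_E)^{1/2},\qquad G_E=I-\Theta_E .
\end{equation}
The eigenvalues of $\Theta_E$ lie in $[0,2^{-1/2}]$. In particular $G_E$ is invertible. Moreover,
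\begin{equation}\label{eqn:theta}
|\Theta_E\xi|_E^2=\tfrac14\sum_{K\supset E}\kappa_K(\xi_F-\xi_{F'})^2 .
\end{equation}
On $[-1,1]$ we have $\sqrt{1-t}=1-\sum_{n\ge1}c_nt^n$ with $c_n>0$ and $\sum c_n=1$. Therefore
\begin{equation}\label{eqn:pos}
G_E=\tfrac12I+\tfrac12\sum_{n\ge1}c_n\Pi_E^n\ \ge\ \tfrac12I\qquad\mbox{entrywise.}
\end{equation}
For $u\in X_l$, we denote by $u_E$ the vector-valued function $(u_F|_E)_F$ on $E$.

\begin{definition}\label{def:p}
For $1\le l\le L$ and $u\in X_{l-1}$, the degrees of freedom of $p_lu\in X_l$ are obtained by evaluating $u_K$ and $u_F$ at the nodes of $\cT_l$, with one exception. At a node $x$ in the relative interior of a ridge $E$ (for $d=2$, at the point $E$), we set
\[
(p_lu)_E(x)=G_E\,u_E(x).
\]
For $u\in X_L$, the function $p_{L+1}u\in\VCR$ takes at $m_e$ the value $u_F(m_e)$ if $e$ lies in a face $F$, and the value $u_K(m_e)$ if $m_e$ is interior to $K$.
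\end{definition}

\begin{remark}
The following motivation is not used in the proofs. Up to factors depending on the angles, $I-\Pi_E$ discretizes the eigenvalue problem $-(\kappa\varphi')'=\lambda\kappa\varphi$ on a circle around $E$. The corresponding singular solutions of \eqref{eqn:model} are $r^{\sqrt\lambda}\varphi$, where $r$ is the distance to $E$ (cf.\ \cite{Kellogg}). Halving $r$ multiplies them by $2^{-\sqrt\lambda}$, and $G_E$ imitates this factor.
\end{remark}

For $u\in X_l$ we write $u^l=u$, $u^k=p_ku^{k-1}$ for $l<k\le L$, and $\hat u=p_{L+1}u^L$. The coarse spaces are $V_l=\{\hat u:u\in X_l\}$. By construction,
\[
V_0\subset V_1\subset\cdots\subset V_L\subset V_{L+1}:=\VCR .
\]
A \emph{unit vector} of $X_l$ is a family with one degree of freedom equal to $1$ and all others equal to $0$.

\begin{lemma}\label{lm:basis}
The images $\hat\phi$ of the unit vectors $\phi\in X_l$ form a basis of $V_l$. If $\phi$ belongs to the node $x$, then the CR degrees of freedom of $\hat\phi$ vanish on every element and every face of $\cT_l$ that does not contain $x$. Both statements remain true if the $G_E$ are replaced by any invertible matrices.
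\end{lemma}
\begin{proof}
For $l\le L$, the map $p_l$ keeps the old degrees of freedom or multiplies them by $G_E$, so it is injective. Suppose $p_{L+1}u=0$, and let $F$ be a face of $K$. Since $L\ge2$, some face $e\subset F$ of $\cT_h$ does not meet $\partial F$, and $u_K=u_F$ on $e$. The element $T\subset K$ of $\cT_h$ adjacent to $e$ has no other face on $\partial K$. So $u_K$ vanishes at all face barycenters of $T$, and $u_F=0$ on $e$. Since $u_F$ vanishes at the barycenter of every fine face in $F$, passing from neighbor to neighbor gives $u_F=0$. This holds for all $F$. Hence $u_K$ vanishes on $\partial K$, and so at all face barycenters. Thus $u=0$.

Let $\psi_x$ be the hat function of $\cT_l$ at $x$, and let $Z=\{\psi_x=0\}$. If the midpoint of an edge of $\cT_{k-1}$, $k>l$, lies in $Z$, then so do its endpoints. Also, $G_E$ only mixes values located at the same node. By induction, all components of $\phi^k$ vanish on $Z$. This proves the second statement.
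\end{proof}

We measure a family $u=(u_K,u_F)$, not necessarily in $X_l$, by
\[
\tn{u}_{l,K}^2=\kappa_K\Big(h_l^{-2}\|u_K\|_K^2+h_l^{-1}\sum_{F\subset K}\|u_F\|_F^2\Big).
\]
Families from different levels are subtracted component by component. We also need two ridge quantities, whose definitions do not involve the level:
\[
\sigma_K(u)^2=\sum_{E\subset K}\int_E|u_E|_E^2,\qquad
\eta_K(u)^2=\sum_{E\subset K}\int_E|\Theta_Eu_E|_E^2 .
\]
When the subscript $K$ is omitted, the squares are summed over $K$. For $u\in X_l$, the trace inequality and \eqref{eqn:theta} give
\begin{equation}\label{eqn:sigma}
\sigma(u)\lesssim\tn{u}_l,\qquad
\eta(u)^2\simeq\sum_K\kappa_K\sum_{E\subset K}\|u_F-u_{F'}\|_E^2 .
\end{equation}

The next lemma bounds the change caused by one prolongation.

\begin{lemma}\label{lm:step}
For $1\le l\le L$ and $u\in X_{l-1}$,
\begin{equation}\label{eqn:step}
\tn{p_lu-u}_{l,K}\lesssim\eta_K(u).
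\end{equation}
For $0\le l\le L$ and $u\in X_l$, there are $t_k\in S_k(K)$ such that
\begin{equation}\label{eqn:tail}
\hat u|_K=u_K+\sum_{k=l+1}^{L+1}t_k,\qquad
\kappa_K^{1/2}h_k^{-1}\|t_k\|_K\lesssim\eta_K(u^{k-1}).
\end{equation}
\end{lemma}
\begin{proof}
Let $u\in X_l$. At a node $x$ of a face $F\subset K$, the value $(u_F-u_K)(x)$ is the mean of the differences $(u_F-u_{F'})(x)$ over the faces $F'\ni x$ of $K$. Hence, by \eqref{eqn:theta},
\begin{equation}\label{eqn:mismatch}
\kappa_Kh_l^{-1}\sum_{F\subset K}\|u_F-u_K\|_F^2
\lesssim\kappa_K\sum_{E\subset K}\|u_F-u_{F'}\|_E^2\le4\eta_K(u)^2 .
\end{equation}

Now let $u\in X_{l-1}$. The only nonzero nodal values of $(p_lu)_F-u_F$ are the numbers $-(\Theta_Eu_E(x))_F$ at the exceptional nodes of Definition~\ref{def:p}. Since $\kappa_K\le\kappa_F$, the face terms in \eqref{eqn:step} are bounded as claimed. The function $(p_lu)_K-u_K$ vanishes at the nodes interior to $K$. At a node on $\partial K$ it is the mean of the values of
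\[
\big((p_lu)_F-u_F\big)+(u_F-u_K)
\]
over the faces of $K$ containing that node. The bound for the face terms and \eqref{eqn:mismatch} now give \eqref{eqn:step}.

For \eqref{eqn:tail}, take $t_k=u^k_K-u^{k-1}_K$ for $k\le L$ and $t_{L+1}=\hat u|_K-u^L_K$. The first of these are covered by \eqref{eqn:step}. The only nonzero degrees of freedom of $t_{L+1}$ are $(u^L_F-u^L_K)(m_e)$ for $e\subset F\subset K$, so \eqref{eqn:mismatch} applies to it.
\end{proof}

If $u$ is the family of restrictions of a continuous piecewise linear function on $\cT_l$ that vanishes on $\partial\Omega$, then $\eta(u)=0$, and $\hat u$ is that function. Thus $V_l$ contains the coarse space of \cite{Zhu}.

The following lemma is the key to the analysis. It says that the corrections $t_k$ are absolutely summable, uniformly in $\kappa$, although their rate of decay depends on $\kappa$.

\begin{lemma}\label{lm:damp}
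For $0\le l\le L$ and $u\in X_l$,
\[
\max_{l\le k\le L}\eta_K(u^k)\lesssim\eta_K(u),\qquad
\sum_{k=l}^L\eta_K(u^k)\lesssim\sigma_K(u).
\]
\end{lemma}
\begin{proof}
Fix $E\subset K$ and an eigenvector $\xi$ of $\Theta_E$ with eigenvalue $\theta\in[0,1)$. Put $q_k=\langle u^k_E,\xi\rangle_E\in S_k(E)$ and $a_k=\|q_k\|_E$. By Definition~\ref{def:p},
\[
q_k=(1-\theta)q_{k-1}+\theta b_k,\qquad l<k\le L .
\]
Here $b_k=0$ if $d=2$. If $d=3$, then $b_k\in S_k(E)$ agrees with $q_l$ at the two endpoints of $E$ and vanishes at the other nodes, because the endpoint values never change. In both cases $\|b_k\|_E^2\lesssim(h_k/h_l)\|q_l\|_E^2$. Thus
\begin{equation}\label{eqn:rec}
a_k\le(1-\theta)a_{k-1}+C\theta\,2^{-(k-l)/2}a_l .
\end{equation}
By induction, $a_k\le\max\{1,C\}\,a_l$. Summing \eqref{eqn:rec} over $l<k\le L$ gives
\[
\sum_{k=l}^La_k-a_l\le(1-\theta)\sum_{k=l}^La_k+C'\theta a_l,
\qquad\mbox{so}\qquad\theta\sum_{k=l}^La_k\lesssim a_l .
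\]

Now choose an orthonormal eigenbasis of $\Theta_E$ for each $E\subset K$, and index all these eigenvectors by $j$. Their number is bounded. With the corresponding $\theta_j$ and $a_{j,k}$, we have
\[
\eta_K(u^k)^2=\sum_j\theta_j^2a_{j,k}^2,\qquad\sigma_K(u)^2=\sum_ja_{j,l}^2 .
\]
The first claim follows from $a_{j,k}\lesssim a_{j,l}$. The second follows from
\[
\sum_k\eta_K(u^k)\le\sum_j\theta_j\sum_ka_{j,k}\lesssim\sum_ja_{j,l}\lesssim\sigma_K(u). \qedhere
\]
\end{proof}

\subsection*{An Interpolation Operator}
Since the faces of $\cT_0$ carry independent functions, a CR function can be approximated on each face separately. As a result, the estimate below has only the energy norm on its right-hand side, and contains no logarithm.

\begin{lemma}\label{lm:interp}
For every $v\in\VCR$ there are $u_l\in X_l$, $0\le l\le L$, such that
\begin{multline}\label{eqn:interp}
\sum_K\kappa_K|u_{0,K}|_{h,K}^2+\sum_{l=1}^L\tn{u_l-u_{l-1}}_l^2+\sum_{l=0}^L\eta(u_l)^2\\
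+h^{-2}\sum_K\kappa_K\|v-u_{L,K}\|_K^2\lesssim\|v\|_A^2 .
\end{multline}
\end{lemma}
\begin{proof}
Let $v_F$ be the piecewise constant function on $F$ with the value $v(m_e)$ on each fine face $e\subset F$. It vanishes if $F\subset\partial\Omega$. Let $u_{l,F}$ be the $L^2(F)$ projection of $v_F$ onto $S_l(F)$. On each $K$, decompose $v|_K=\sum_jg_j$ as in \eqref{eqn:split}, and put $s_l=\sum_{j\le l}g_j$. Set $u_{l,K}(x)=s_l(x)$ at the nodes interior to $K$. This determines $u_l\in X_l$.

Fix $K$, and let $\beta_l^2=h_l^{-1}\sum_{F\subset K}\|v_F-s_l\|_F^2$. We have $\|v_F-v|_K\|_F\lesssim h^{1/2}|v|_{h,K}$ and $\|g_j\|_F\lesssim h_j^{-1/2}\|g_j\|_K$. Therefore
\[
\beta_l\lesssim2^{-(L-l)/2}|v|_{h,K}+\sum_{j=l+1}^{L+1}2^{-(j-l)/2}h_j^{-1}\|g_j\|_K .
\]
By Young's convolution inequality and \eqref{eqn:split}, $\sum_{l=0}^L\beta_l^2\lesssim|v|_{h,K}^2$.

Since $s_l|_F\in S_l(F)$, we have $\|u_{l,F}-s_l\|_F\le\|v_F-s_l\|_F$. The function $u_{l,K}-s_l$ vanishes at the interior nodes of $K$, and its other nodal values are means of nodal values of the functions $u_{l,F}-s_l$. Hence
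\[
h_l^{-2}\|u_{l,K}-s_l\|_K^2+h_l^{-1}\sum_{F\subset K}\|u_{l,F}-s_l\|_F^2\lesssim\beta_l^2 .
\]
With the triangle, inverse and trace inequalities, this gives
\begin{align*}
|u_{0,K}|_{h,K}&\lesssim|g_0|_{h,K}+\beta_0,\\
\kappa_K^{-1/2}\tn{u_l-u_{l-1}}_{l,K}&\lesssim h_l^{-1}\|g_l\|_K+\beta_l+\beta_{l-1},\\
\|u_{l,F}-u_{l,F'}\|_E&\le\|u_{l,F}-s_l\|_E+\|u_{l,F'}-s_l\|_E\lesssim\beta_l,\\
h^{-1}\|v-u_{L,K}\|_K&\lesssim h^{-1}\|g_{L+1}\|_K+\beta_L .
\end{align*}
Square these inequalities, multiply by $\kappa_K$, and sum over $l$, $E$ and $K$. The result follows from \eqref{eqn:split} and \eqref{eqn:sigma}.
\end{proof}

\section{A Multigrid Preconditioner}
\label{sec:mg}

We equip $V_l$, $l\le L$, with the basis of Lemma~\ref{lm:basis}, and $V_{L+1}$ with the usual CR basis. Each basis may be ordered arbitrarily. When a matrix of level $l$ acts on a function in $V_l$, it acts on the coefficient vector of that function, and $(\cdot,\cdot)$ is then the Euclidean product. The inclusion $V_{l-1}\subset V_l$ has the matrix $p_l$. So the stiffness matrices are
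\[
A=A_{L+1},\qquad A_{l-1}=p_l^TA_lp_l .
\]
Let $D_l$ be the diagonal of $A_l$, and let $M_l$ be its lower triangular part including the diagonal. Then $M_l+M_l^T=A_l+D_l$. The preconditioner is $B=B_{L+1}$, given by the same recursion as in \cite{Zhu}.

\begin{algorithm}[$V$-cycle]\label{alg:v}
Put $B_0=A_0^{-1}$. For $1\le l\le L+1$ and a vector $b$, compute $B_lb$ as follows.
\begin{enumerate}
\item Forward Gauss-Seidel sweep: $x_1=M_l^{-1}b$.
\item Coarse correction: $x_2=x_1+p_lB_{l-1}p_l^T(b-A_lx_1)$.
\item Backward Gauss-Seidel sweep: $B_lb=x_2+M_l^{-T}(b-A_lx_2)$.
\end{enumerate}
\end{algorithm}

The implementation differs little from that of the standard method. Each node carries a bounded number of unknowns, and level $l$ has $O(2^{(d-2)l})$ additional unknowns per ridge. The matrices $p_l$ have a bounded number of nonzero entries in each row and column. By Lemma~\ref{lm:basis}, for $l\le L$ two unknowns are coupled in $A_l$ only if their nodes belong to a common element of $\cT_l$. Let $N=\dim\VCR$. The setup needs one square root of a matrix of bounded size per ridge, and $O(N)$ further operations. One cycle needs $O(N)$ operations and one solve with $A_0$. The order of $A_0$ is $d$ times the number of interior faces of $\cT_0$.

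The entries of $D_l^{-1/2}A_lD_l^{-1/2}$ are at most $1$ in modulus. By sparsity, it follows that
\begin{equation}\label{eqn:sparse}
\|M_lz\|_{D_l^{-1}}\lesssim\|z\|_{D_l},\qquad\|A_lz\|_{D_l^{-1}}\lesssim\|z\|_A,\qquad z\in V_l .
\end{equation}

The first part of the next lemma is a form of the identity of Xu and Zikatanov \cite{XZ} (see also \cite{Vassilevski}). The second part is a familiar comparison between multiplicative and additive methods (cf.\ \cite{GO}). We include the short proof, which is valid for any finite chain of nested spaces and any bases.

\begin{lemma}\label{lm:xz}
The matrix $B$ is symmetric positive definite, and for $v\in\VCR$,
\begin{equation}\label{eqn:xz}
(B^{-1}v,v)=\|v\|_A^2+\min\sum_{l=1}^{L+1}\|A_lw_l-M_l(w_l-w_{l-1})\|_{D_l^{-1}}^2 .
\end{equation}
The minimum is over all $w_l\in V_l$ with $w_{L+1}=v$. Any minimizer satisfies
\begin{equation}\label{eqn:add}
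\|w_0\|_A^2+\sum_{l=1}^{L+1}\|w_l-w_{l-1}\|_{D_l}^2\le4(B^{-1}v,v).
\end{equation}
\end{lemma}
\begin{proof}
With $H=(I-M_l^{-T}A_l)p_l$, the algorithm gives
\[
B_l=M_l^{-T}D_lM_l^{-1}+HB_{l-1}H^T .
\]
So $B_l$ is symmetric positive definite, and
\[
(B_l^{-1}w_l,w_l)=\min\big\{\|y\|_{D_l^{-1}}^2+(B_{l-1}^{-1}w_{l-1},w_{l-1}):\ M_l^{-T}y+Hw_{l-1}=w_l\big\}.
\]
Put $z_l=w_l-w_{l-1}$ and $r_l=A_lw_l-M_lz_l$. The constraint says that $y=D_lz_l+r_l$. Since $2(M_lz_l,z_l)=\|z_l\|_A^2+\|z_l\|_{D_l}^2$, we have
\begin{equation}\label{eqn:tele}
\|z_l\|_{D_l}^2+2(r_l,z_l)=\|w_l\|_A^2-\|w_{l-1}\|_A^2 .
\end{equation}
Hence $\|y\|_{D_l^{-1}}^2=\|w_l\|_A^2-\|w_{l-1}\|_A^2+\|r_l\|_{D_l^{-1}}^2$, and \eqref{eqn:xz} follows by induction from $B_0^{-1}=A_0$. To obtain \eqref{eqn:add}, sum \eqref{eqn:tele} over $l$ and use $2|(r_l,z_l)|\le2\|r_l\|_{D_l^{-1}}^2+\frac12\|z_l\|_{D_l}^2$.
\end{proof}

By \eqref{eqn:xz}, the eigenvalues of $BA$ lie in $(0,1]$. Consequently the convergence rate $\rho:=\|I-BA\|_A$ satisfies
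\begin{equation}\label{eqn:rho}
\cK(BA)\le\frac1{1-\rho}=\max_{v\ne0}\frac{(B^{-1}v,v)}{\|v\|_A^2}.
\end{equation}
To bound the right-hand side of \eqref{eqn:xz}, we first identify the norms defined by the diagonals.

\begin{lemma}\label{lm:diag}
For $l\le L$ and $u\in X_l$, we have $\|\hat u\|_{D_l}\simeq\tn{u}_l$. For $v\in\VCR$, we have $\|v\|_{D_{L+1}}^2\simeq h^{-2}\sum_K\kappa_K\|v\|_K^2$.
\end{lemma}
\begin{proof}
The second statement follows by scaling. For the first, number the degrees of freedom $u_i$ of $u$. Put $\kappa_i=\kappa_K$ if $u_i=u_K(x)$, and $\kappa_i=\kappa_F$ if $u_i=u_F(x)$. Then $\tn{u}_l^2\simeq h_l^{d-2}\sum_i\kappa_iu_i^2$. So it suffices to prove that the $i$-th unit vector $\phi$ satisfies
\[
\|\hat\phi\|_A^2\simeq\kappa_ih_l^{d-2}.
\]
By \eqref{eqn:tail}, the inverse inequality and Lemma~\ref{lm:damp}, we have $\kappa_K^{1/2}|\hat\phi|_{h,K}\lesssim\tn{\phi}_{l,K}+\sigma_K(\phi)$. Together with \eqref{eqn:sigma}, this gives the upper bound.

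If the node $x$ of $\phi$ lies on no ridge, then $\hat\phi$ is the hat function $\psi_x$ and the lower bound is clear. Otherwise $\phi_F(x)=1$ for some face $F$. Choose a face $e\subset F$ of $\cT_l$ that contains $x$. The mean of $\hat\phi$ over $e$ equals that of $\phi^L_F$. We claim that it is $\gtrsim1$.

By \eqref{eqn:pos}, all components of $\phi^k$ are nonnegative, and $\phi^k_F\ge\frac12\phi^{k-1}_F$. If $L\le l+2$, then $\phi^L_F\ge\psi_x/4$ on $F$ and the claim follows. If $L>l+2$, let $\psi'$ be the hat function of $\cT_{l+2}$ at a node in the relative interior of $e$. At that node $\psi_x\ge1/4$, so $\phi^{l+2}_F\ge\psi'/16$ on $F$. This inequality persists on all later levels, because the prolongation changes nodal values only on $\partial F$, where $\psi'=0$. This proves the claim.

For each of the two elements $K\supset F$, let $T\subset K$ be the element of $\cT_l$ with face $e$. By Lemma~\ref{lm:basis}, $\hat\phi$ has zero mean on the face of $T$ opposite to $x$. So \eqref{eqn:means} gives $|\hat\phi|_{h,T}^2\gtrsim h_l^{d-2}$. Multiplying by $\kappa_K$ and adding the two contributions completes the proof.
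\end{proof}

Next we bound the terms $A_lw_l$ in \eqref{eqn:xz}.

\begin{lemma}\label{lm:res}
Let $v\in\VCR$, and let $u_l$ be given by Lemma~\ref{lm:interp}. Then
\[
\sum_{l=1}^L\|A_l\hat u_l\|_{D_l^{-1}}^2\lesssim\|v\|_A^2 .
\]
\end{lemma}
\begin{proof}
Put $\alpha_{0,K}=\kappa_K^{1/2}|u_{0,K}|_{h,K}$ and $\alpha_{j,K}=\tn{u_j-u_{j-1}}_{j,K}$ for $j\ge1$. Define
\[
\gamma_{l,K}=\sum_{j=0}^l2^{-(l-j)/2}\alpha_{j,K}+\eta_K(u_l).
\]
By Young's inequality and \eqref{eqn:interp},
\begin{equation}\label{eqn:gamma}
\sum_{l=1}^L\sum_K\gamma_{l,K}^2\lesssim\|v\|_A^2 .
\end{equation}

Fix $l\ge1$ and $K$. By \eqref{eqn:tail} and the first estimate of Lemma~\ref{lm:damp},
\[
\hat u_l|_K=u_{0,K}+\sum_{j=1}^l(u_{j,K}-u_{j-1,K})+\sum_{j=l+1}^{L+1}t_j,
\qquad\kappa_K^{1/2}h_j^{-1}\|t_j\|_K\lesssim\eta_K(u_l).
\]
Let $g\in S_k(K)$ with $k\ge l$. We apply \eqref{eqn:scs} and the inverse inequality to each term of this expansion, exchanging the roles of the two functions when $j>k$. The term with index $j$ receives the factor $2^{-|k-j|/2}$. For $j\le l$ this factor is at most $2^{-(l-j)/2}$, and its sum over $j>l$ is bounded. Hence
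\begin{equation}\label{eqn:test}
\kappa_K|(\nabla_h\hat u_l,\nabla_hg)_K|\lesssim\gamma_{l,K}\,\kappa_K^{1/2}h_k^{-1}\|g\|_K .
\end{equation}

Now let $y\in X_l$. By \eqref{eqn:tail} and the second estimate of Lemma~\ref{lm:damp}, we can write $\hat y|_K=\sum_{k=l}^{L+1}g_k$ with $g_k\in S_k(K)$ and
\[
\sum_{k=l}^{L+1}\kappa_K^{1/2}h_k^{-1}\|g_k\|_K\lesssim\tn{y}_{l,K}+\sigma_K(y).
\]
Insert each $g_k$ into \eqref{eqn:test} and sum over $k$ and $K$. By the Cauchy-Schwarz inequality, \eqref{eqn:sigma} and Lemma~\ref{lm:diag},
\[
|a_h(\hat u_l,\hat y)|\lesssim\Big(\sum_K\gamma_{l,K}^2\Big)^{1/2}\|\hat y\|_{D_l}.
\]
Since $y$ is arbitrary, $\|A_l\hat u_l\|_{D_l^{-1}}^2\lesssim\sum_K\gamma_{l,K}^2$. The lemma now follows from \eqref{eqn:gamma}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $L\ge2$. Let $\cT_0,\dots,\cT_L$ be as in Section~\ref{sec:prelim}, and let $\kappa$ be any coefficient that is a positive constant on each element of $\cT_0$. Then the $V$-cycle of Algorithm~\ref{alg:v}, with the prolongations of Definition~\ref{def:p}, satisfies
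\[
\rho=\|I-BA\|_A\le1-\frac1{C_0},\qquad\cK(BA)\le C_0 .
\]
The constant $C_0$ depends only on the shape regularity and quasi-uniformity constants of the meshes. In particular it is independent of $\kappa$, of $L$, and of the number of elements of $\cT_0$. The iterates $u^{(k)}$ of the conjugate gradient method preconditioned by $B$ converge to the discrete solution $u$ with
\[
\|u-u^{(k)}\|_A\le2\left(\frac{\sqrt{C_0}-1}{\sqrt{C_0}+1}\right)^k\|u-u^{(0)}\|_A .
\]
\end{theorem}
\begin{proof}
Given $v\in\VCR$, take $u_l$ from Lemma~\ref{lm:interp}. Put $w_l=\hat u_l$ for $l\le L$ and $w_{L+1}=v$. By \eqref{eqn:xz} and \eqref{eqn:sparse},
\[
(B^{-1}v,v)\lesssim\|v\|_A^2+\sum_{l=1}^L\|A_lw_l\|_{D_l^{-1}}^2+\sum_{l=1}^{L+1}\|w_l-w_{l-1}\|_{D_l}^2 .
\]
The first sum is $\lesssim\|v\|_A^2$ by Lemma~\ref{lm:res}. For $1\le l\le L$, the function $w_l-w_{l-1}$ is the image of $u_l-p_lu_{l-1}\in X_l$. So Lemma~\ref{lm:diag} and \eqref{eqn:step} give
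\[
\|w_l-w_{l-1}\|_{D_l}\lesssim\tn{u_l-u_{l-1}}_l+\eta(u_{l-1}).
\]
On the finest level, Lemma~\ref{lm:diag} and \eqref{eqn:tail} give
\[
\|v-w_L\|_{D_{L+1}}^2\lesssim h^{-2}\sum_K\kappa_K\|v-u_{L,K}\|_K^2+\eta(u_L)^2 .
\]
By \eqref{eqn:interp}, the second sum is therefore also $\lesssim\|v\|_A^2$. Thus $(B^{-1}v,v)\le C_0\|v\|_A^2$, and the bounds on $\rho$ and $\cK(BA)$ follow from \eqref{eqn:rho}. The last assertion is the standard conjugate gradient estimate.
\end{proof}

\begin{remark}
The square root enters at two places that pull in opposite directions. Lemmas~\ref{lm:step} and~\ref{lm:interp} need the change $\Theta_E\xi$ made by one prolongation to be no larger than the disagreement between the faces. Lemma~\ref{lm:damp} sums the changes over the levels, and this controls the disagreement only if the latter is no larger than the change. The identity \eqref{eqn:theta} provides both bounds.
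\end{remark}

\section{Lower Bounds}
\label{sec:lower}

We now examine the two modifications on a checkerboard-type example, similar to those computed in \cite{Zhu}. Let $K_1,K_2\in\cT_0$ be disjoint from $\partial\Omega$ and have exactly one point $x_0$ in common. Let $\kappa=1$ on $K_1\cup K_2$, and $\kappa=\varepsilon\in(0,1]$ elsewhere.

The first observation confirms the deterioration seen numerically in \cite{Zhu}. It also shows that a better solver for the conforming problem cannot cure it.

\begin{proposition}\label{prop:conf}
Suppose that Algorithm~\ref{alg:v} is used with any nested coarse subspaces of $\VCR$ that consist of continuous functions. This includes the two-level method with an exact solve in the conforming space on $\cT_h$. Then $1-\rho\lesssim2^{(d-1)L}\varepsilon$. In particular, $\rho\to1$ as $\varepsilon\to0$ on every fixed mesh.
\end{proposition}
\begin{proof}
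Let $v(m_e)=1$ for $e\subset K_1$, and $v(m_e)=0$ otherwise. Then $v=1$ on $K_1$ and $v=0$ on $K_2$, so $\|v\|_A^2\lesssim\varepsilon\,2^{(d-1)L}h^{d-2}$. A continuous function $w\in\VCR$ differs at $x_0$ by at least $1/2$ from one of the values $0$ and $1$. Hence $\|v-w\|_{D_{L+1}}^2\gtrsim h^{d-2}$. The claim follows from \eqref{eqn:add} and \eqref{eqn:rho}.
\end{proof}

Next we keep the spaces $X_l$ and vary the matrices $G_E$. A matrix is \emph{stochastic} if its entries are nonnegative and its rows sum to one, so that it acts by weighted averaging.

\begin{theorem}\label{thm:sqrt}
Let $d=2$. In Definition~\ref{def:p}, replace the $G_E$ by invertible matrices that may depend on $\varepsilon$, but not on $l$ or $L$. Assume that the matrix $G(\varepsilon)$ used at $x_0$ is stochastic. If $\sup_{\varepsilon,L}\rho<1$, then
\[
\liminf_{\varepsilon\to0}\ \varepsilon^{-1/2}\|G(\varepsilon)-G_0\|_\infty>0
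\qquad\mbox{for every fixed matrix }G_0 .
\]
In particular, $\sup_{\varepsilon,L}\rho=1$ if the entries of $G(\varepsilon)$ are rational functions of $\varepsilon$.
\end{theorem}
\begin{proof}
In this proof $L\ge4$, and constants may also depend on $\sup\rho$. They do not depend on $\varepsilon$ or $L$.

\emph{Step 1: recovering the values at $x_0$.}
Let $\omega_k$ be the union of the elements of $\cT_k$ that contain $x_0$, and let $R_k$ be the closure of $\omega_k\setminus\omega_{k+1}$. For $F\ni x_0$ and $1\le k\le L-2$, the segment $F\cap R_k$ consists of two faces $e,e'$ of $\cT_{k+2}$, with $e$ nearer to $x_0$. Put
\[
\mu_{k,F}(v)=\tfrac72\bar v_e-\tfrac52\bar v_{e'} .
\]
For a linear function on $F\cap R_k$, this is its extrapolated value at $x_0$. Fix faces $F_i\subset K_i$ that contain $x_0$, and put $\delta_k=\mu_{k,F_1}-\mu_{k,F_2}$. Let $\osc\xi=\max_F\xi_F-\min_F\xi_F$.

For $K\ni x_0$, the set $R_k\cap K$ is a union of twelve elements of $\cT_{k+2}$, connected through faces. So \eqref{eqn:means} gives $\osc\mu_k(v)\lesssim|v|_{h,R_k}$, where $\mu_k=(\mu_{k,F})_F$. In the same way, $|\mu_{k+1,F_i}(v)-\mu_{k,F_i}(v)|\lesssim|v|_{h,(R_k\cup R_{k+1})\cap K_i}$. Summing over $k$, we obtain for all $v\in\VCR$
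\begin{equation}\label{eqn:rings}
\varepsilon\sum_{k=1}^{L-2}(\osc\mu_k(v))^2+\sum_{k=1}^{L-3}|\delta_{k+1}(v)-\delta_k(v)|^2\lesssim\|v\|_A^2 .
\end{equation}
If $u\in X_0$, then $u^k_F$ is linear on $F\cap\omega_k$, and later prolongations do not change it on $F\cap R_k$. Hence, whichever matrix $G$ is used at $x_0$,
\begin{equation}\label{eqn:powers}
\mu_k(\hat u)=G^ku_{\{x_0\}} .
\end{equation}

\emph{Step 2: a function of small energy.}
Let $u\in X_0$ have $u_F=1$ on the three faces of $K_1$, and $u_F=0$ on all other faces. Let $v=\hat u$ be formed with the original matrices \eqref{eqn:G}. At the vertices $E$ of $K_1$ we have $|u_E|_E\lesssim1$ and, by \eqref{eqn:theta}, $|\Theta_Eu_E|_E\lesssim\sqrt\varepsilon$. At all other vertices $u_E=0$. Since $\sum_{k\ge0}\theta^2(1-\theta)^{2k}\le\theta$ for $0\le\theta<1$,
\[
\sum_{k\ge0}|\Theta_EG_E^ku_E|_E^2\le\langle\Theta_Eu_E,u_E\rangle_E\lesssim\sqrt\varepsilon .
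\]
Also $\sum_K\kappa_K|u_K|_{h,K}^2\lesssim\varepsilon$. Thus \eqref{eqn:tail}, \eqref{eqn:scs} and \eqref{eqn:powers} give
\[
\|v\|_A^2\lesssim\sqrt\varepsilon,\qquad\delta_1(v)=1+O(\sqrt\varepsilon).
\]

\emph{Step 3: its coarsest component.}
From now on the spaces $V_l$ are those of the modified method. We claim that
\begin{equation}\label{eqn:fine}
|\delta_1(z)|\lesssim2^{-l/2}\|z\|_{D_l},\qquad z\in V_l,\quad1\le l\le L+1 .
\end{equation}
Write $z=\sum_iz_i\varphi_i$ in the basis of $V_l$, and let $T\in\cT_l$. The degrees of freedom of each $\varphi_i$ vanish on some face of $T$, and only boundedly many $\varphi_i$ are nonzero on $T$. This follows from Lemma~\ref{lm:basis} for $l\le L$ and is clear for $l=L+1$. So \eqref{eqn:means} gives
\[
|\bar z_e|^2\lesssim\sum_iz_i^2|\varphi_i|_{h,T}^2
\]
for every face $e\subset T$ of $\cT_{\max\{l,3\}}$. Now $\delta_1(z)$ is a combination of $O(2^l)$ such means with weights $O(2^{-l})$, and the elements $T$ can be taken in $K_1\cup K_2$, where $\kappa=1$. The Cauchy-Schwarz inequality gives \eqref{eqn:fine}.

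By \eqref{eqn:add} and \eqref{eqn:rho}, the function of Step 2 has a decomposition $v=w_0+\sum_{l\ge1}z_l$, with $w_0\in V_0$ and $z_l\in V_l$, such that
\[
\|w_0\|_A^2+\sum_l\|z_l\|_{D_l}^2\lesssim\sqrt\varepsilon .
\]
By \eqref{eqn:fine}, $\delta_1(w_0)\ge3/4$ for all small $\varepsilon$. Put $n=\varepsilon^{-1/2}$ and $\xi_k=\mu_k(w_0)$. By \eqref{eqn:powers}, $\xi_{k+1}=G(\varepsilon)\xi_k$, so $\osc\xi_k$ is nonincreasing. Also $\osc\xi_k\ge\delta_k(w_0)$. Applying \eqref{eqn:rings} to $w_0$, we find
\begin{equation}\label{eqn:osc}
\tfrac34-C\sqrt{k/n}\le\osc\xi_k\le C\sqrt{n/k},\qquad1\le k\le L-2 .
\end{equation}

\emph{Step 4: conclusion.}
Let $j=\lfloor an\rfloor$ and $m=\lceil bn\rceil$, with a small constant $a>0$ and a large constant $b$, and take $L\ge j+m+2$. By \eqref{eqn:osc}, for all small $\varepsilon$,
\[
\osc\xi_j\lesssim1,\qquad\osc\xi_{2j}\ge\tfrac12,\qquad\osc\xi_{j+m}\le\tfrac14 .
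\]
Subtracting a constant vector from $\xi_j$, we obtain a vector $\zeta$ with $\|\zeta\|_\infty\lesssim1$ and
\begin{equation}\label{eqn:gap}
\osc(G(\varepsilon)^j\zeta)-\osc(G(\varepsilon)^m\zeta)\ge\tfrac14 .
\end{equation}

Suppose that $n\|G(\varepsilon)-G_0\|_\infty\to0$ along a sequence $\varepsilon\to0$. Then $G_0$ is stochastic, and
\[
\|G(\varepsilon)^k-G_0^k\|_\infty\le k\|G(\varepsilon)-G_0\|_\infty\to0\qquad\mbox{for }k=j,m .
\]
The functions $\zeta\mapsto\osc(G_0^k\zeta)$ decrease with $k$ and share a Lipschitz constant, so they converge uniformly on bounded sets. Since $j,m\to\infty$, the left-hand side of \eqref{eqn:gap} tends to zero. This is a contradiction.

Finally, a rational function that is bounded on $(0,1]$ has no pole at $0$. So a stochastic matrix with rational entries satisfies $G(\varepsilon)=G(0)+O(\varepsilon)$, which gives the last statement.
\end{proof}

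\begin{remark}
The exponent $1/2$ in Theorem~\ref{thm:sqrt} is attained by \eqref{eqn:G}. At $x_0$ the matrix $\Pi(\varepsilon)$ is stochastic and rational in $\varepsilon$. Hence $\|\Pi(\varepsilon)^k-\Pi(0)^k\|_\infty\lesssim\min\{1,k\varepsilon\}$. Since $c_k\simeq k^{-3/2}$, formula \eqref{eqn:pos} shows that $G(\varepsilon)$ is stochastic and that $\|G(\varepsilon)-G(0)\|_\infty\lesssim\sqrt\varepsilon$.
\end{remark}

\end{document}
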